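# Explicit Pseudo-Transient Continuation Far from the Solution: Real Eigenvalues and the Cost of Non-Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a Lipschitz map of $R^N$ whose Jacobian is almost everywhere diagonalizable, with eigenvalues in $[\mu,L]\subset(0,\infty)$ and eigenvector condition number at most $\chi$. We show that a nested explicit form of pseudo-transient continuation reduces the residual by a factor $\epsilon$, from any initial iterate, with $O((L/\mu)^s\log(1/\epsilon))$ evaluations of $F$. The exponent $s$ and the constant depend only on $\chi$, and $s\to1/2$ as $\chi\to1$. The map need not be monotone or a gradient. For deterministic methods that use only values of $F$, in unrestricted dimension, the best exponent exceeds $1/2$ for every $\chi>1$ and lies between $c\chi^a$ and $3.5\chi$, with absolute constants $a,c>0$. These lower bounds use nonsmooth maps. For smooth maps we prove that the best exponent tends to infinity with $\chi$.

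**Key words:** *pseudo-transient continuation, explicit method, non-monotone equation, complexity, convex integration*

**Mathematics Subject Classification:** *65H10, 65H20, 65Y20*

## 1 Introduction

This paper asks how many function evaluations an explicit method needs to solve

$$F(u)=0 \tag{1.1}$$

from an arbitrary initial iterate, when the Jacobian has positive real eigenvalues throughout $R^N$. We call a method *explicit* if it is deterministic and learns about $F$ only by evaluating it at points of its choice. We first recall pseudo-transient continuation (ΨTC), then state the results, compare them with earlier work, and describe the basic algorithm.

ΨTC approaches a solution of (1.1) along the dynamics

$$u'=-F(u),\qquad u(0)=u_0. \tag{1.2}$$

The implicit form [12] solves a linear system with the matrix $\delta^{-1}I+F'(u)$ at each step. Han and Han [11] proposed an explicit variant, and Kelley and Liao [13] proved that it converges. Far from the solution $u^*$, their proof uses small steps to follow (1.2), which is assumed to converge. Near $u^*$ it uses the hypothesis that $F'(u^*)$ has positive real eigenvalues. They give no iteration count, and they close by asking how to reduce the number of iterations and how to tune the method without knowing the spectrum.

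For linear problems the value of the eigenvalue hypothesis is well understood. Suppose that

$$F'(u)=V\Lambda V^{-1},\qquad \|V\|_2\|V^{-1}\|_2\le\chi,\qquad \mu I\le\Lambda\le LI, \tag{1.3}$$

with $V$ real, $\Lambda$ diagonal and $\mu>0$, and put $\kappa=L/\mu$. If $F$ is affine, Chebyshev iteration reduces the residual by a factor $\epsilon$ in $O(\sqrt\kappa\log(\chi/\epsilon))$ steps. Momentum methods have the same asymptotic rate near a solution of a smooth problem [3, 20].

We impose (1.3) at almost every $u$, with $V$ and $\Lambda$ depending on $u$. Let $s(\chi)$ be the infimum of the numbers $s$ for which an explicit method achieves $\|F(u)\|_2\le\epsilon\|F(u_0)\|_2$ within $C(\chi,s)\kappa^s\log(1/\epsilon)$ evaluations. The bound must hold for all $\epsilon\le1/2$, all $N,\mu,L,u_0$, and all Lipschitz maps satisfying (1.3). Our results are the following.

1. **The exponent is finite:** $s(\chi)\le3.5\chi$. This holds even though (1.2) can have unbounded trajectories.
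2. **Acceleration holds globally when $\chi$ is near one:** $s(\chi)\to1/2$ as $\chi\to1$.
3. **The linear rate is unattainable:** $s(\chi)>1/2$ for all $\chi>1$, and $s(\chi)\ge c\chi^a$. The examples are Lipschitz but not smooth. For $C^\infty$ maps we prove that the exponent is unbounded in $\chi$.

So $\chi$, which enters the linear estimate through a logarithm, governs the exponent in the nonlinear one.

The first result needs only a bound $\|(\lambda I+F'(u))^{-1}\|\le K/(\lambda+\mu)$ on the matrices of implicit ΨTC, in any norm. Under that hypothesis we obtain the exponent $3.5K$, and show that no explicit method has an exponent below $K$ in the Euclidean norm.

The global, dimension-free complexity bounds that we know of assume monotonicity or something close to it. Nesterov's method [19] needs a convex potential. Lee, Ryu and Yun [15] accelerate strongly monotone problems, given separate access to a gradient part. Diakonikolas [8] treats mildly expansive fixed point maps. Alacaoglu, Kim and Wright [1] treat $M$-Lipschitz maps with

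$$\langle F(u)-F(w),u-w\rangle\ge-\rho\|F(u)-F(w)\|^2,\qquad \rho M<1, \tag{1.4}$$

and also the case where this holds only for $w=u^*$. For any fixed $\chi>1$ and large $\kappa$, (1.3) does not imply (1.4). An example is the triangular $2\times2$ matrix with diagonal $\mu,L$ and off-diagonal entry $(L-\mu)(\chi-\chi^{-1})/2$, which needs $\rho$ of order $1/\mu$. Estimates for Newton-like methods depend on a modulus of continuity of $F'$, which we do not assume.

Several of our tools are borrowed. Kovalev and Onninen [14] use the homotopy $F+\lambda I$ to prove invertibility under an angle condition. Gaponenko [9] nests contractions along a homotopy for monotone equations, and our recursion resembles multilevel iteration [2]. The accelerated cycle uses an accelerated proximal iteration, as in [16], and the inexact oracle analysis of [7]. The lower bounds combine the classical adversary for linear systems [18] with convex integration [10, 17]. See [4, 6] for recent linear lower bounds, including the role of an angular gap in the spectrum.

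We prove the upper bounds in § 2, where we also treat bound constraints and remove the need to know any constants. The lower bounds are in § 3.

### 1.1 Nested ΨTC

Fix shifts $0=\lambda_0<\lambda_1<\dots<\lambda_n$ and time steps $\delta_j=1/(\lambda_{j+1}-\lambda_j)$. A *map of level $j$* has the form

$$G(u)=F(u)+\lambda_ju-y,\qquad y\in R^N .$$

An implicit Euler step from $v$ for $u'=-G(u)$ is a root of

$$G_v(w)=G(w)+(w-v)/\delta_j,$$

which is a map of level $j+1$. We compute that root approximately by the same procedure. At level $n$ one explicit step is enough.

**Algorithm 1** cycle$(j,G,u)$

> **if** $j=n$ **then return** $u-G(u)/\lambda_n$
>
> **repeat twice:** $u\leftarrow$ cycle$(j+1,G_u,u)$
>
> **return** $u$

The method repeats $u\leftarrow$ cycle$(0,F,u)$. Each such call evaluates $F$ exactly $2^n$ times and stores $O(n)$ vectors. It uses no inner products.

## 2 Theory

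We use two sets of hypotheses. In both, $F:R^N\to R^N$ has Lipschitz constant at most $M$, and $\mu>0$.

**Assumption 2.1.** The norm is Euclidean, and (1.3) holds for almost every $u$.

**Assumption 2.2.** The norm is arbitrary, and there is $K\ge1$ such that for almost every $u$ and all $\lambda\ge0$,

$$\|(\lambda I+F'(u))^{-1}\|\le\frac K{\lambda+\mu}.$$

Assumption 2.1 implies Assumption 2.2 with $K=\chi$, and one may then take $M=\chi L$.

### 2.1 Global Convergence

We first turn the pointwise hypothesis into a bound on differences. Write $F_\lambda=F+\lambda I$.

**Lemma 2.3.** *Let Assumption 2.2 hold. For every $\lambda\ge0$ the map $F_\lambda$ is a bijection of $R^N$, and*

$$\|u-w\|\le\frac K{\lambda+\mu}\|F_\lambda(u)-F_\lambda(w)\|. \tag{2.1}$$

*Proof.* Call $\lambda\ge0$ good if $F_\lambda$ is a bijection with a Lipschitz inverse. Every $\lambda>M$ is good by the contraction mapping theorem.

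Let $\lambda$ be good. Since $F_\lambda$ maps null sets to null sets, the derivative of $F_\lambda^{-1}$ has norm at most $K/(\lambda+\mu)$ almost everywhere. Mollification shows that this bounds its Lipschitz constant, which is (2.1). The identity

$$F_{\lambda'}=\big(I+(\lambda'-\lambda)F_\lambda^{-1}\big)\circ F_\lambda$$

now shows that every $\lambda'\ge0$ with $|\lambda'-\lambda|<\mu/K$ is good. Hence all $\lambda\ge0$ are good. □

In particular, (1.1) has a unique solution $u^*$, and $\|u-u^*\|\le K\|F(u)\|/\mu$.

**Theorem 2.4.** *Let Assumption 2.2 hold. Define the shifts by*

$$\lambda_j+\mu=\mu\Big(1-\frac1{5K}\Big)^{-j},$$

*and let $n$ be the first index with $\lambda_n\ge4M$. For every $u$, the call cycle$(0,F,u)$ returns $u_+$ with $\|F(u_+)\|\le\|F(u)\|/4$. It uses at most*

$$2(1+4M/\mu)^{3.5K}$$

*evaluations of $F$.*

*Proof.* We show by downward induction on $j$ that a call at level $j$ reduces $\|G\|$ by a factor of four. At level $n$ we have $G(u_+)=F(u_+)-F(u)$, so

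$$\|G(u_+)\|\le M\|G(u)\|/\lambda_n\le\|G(u)\|/4. \tag{2.2}$$

Let $j<n$, put $r=\|G(u)\|=\|G_u(u)\|$, and let $w$ be the result of one inner call. By induction $\|G_u(w)\|\le r/4$. Since $1/\delta_j=(\lambda_{j+1}+\mu)/(5K)$, (2.1) gives

$$\|w-u\|/\delta_j\le\tfrac15\|G_u(w)-G_u(u)\|\le r/4 .$$

Therefore $\|G(w)\|\le r/2$, and two inner calls give the factor of four.

Finally, $\lambda_{n-1}<4M$ implies $n\le1+5K\log(1+4M/\mu)$, and $5\log2<3.5$. □

In the Euclidean norm the hypothesis has a geometric form: $F(u)-F(w)$ must not point almost opposite to $u-w$. This form needs no $\mu$.

**Corollary 2.5.** *Let $F$ be $M$-Lipschitz in the Euclidean norm, with a root $u^*$ within distance $D$ of $u_0$. Suppose that for some $\phi\in(0,\pi/2]$ and all $u,w$,*

$$\langle F(u)-F(w),u-w\rangle\ge-\cos\phi\,\|F(u)-F(w)\|\,\|u-w\|. \tag{2.3}$$

*Put $K=1/\sin\phi$. For $0<\epsilon<1$, a point with $\|F(u)\|\le\epsilon MD$ can be found with $O\big((21K/\epsilon)^{3.5K}\log(4K/\epsilon)\big)$ evaluations.*

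*Proof.* Inequality (2.3) gives $\|(\lambda I+F'(u))v\|\ge\lambda\|v\|/K$ wherever $F'$ exists. So $G(u)=F(u)+\mu(u-u_0)$ satisfies Assumption 2.2 with $\mu=\epsilon M/(4K)$ and Lipschitz constant $M+\mu$.

Since $\|G(u_0)\|\le MD$, we have $\|G(u)\|\le\mu D$ after $\lceil\log_4(4K/\epsilon)\rceil$ cycles. Also $\|G(u^*)\|\le\mu D$, so (2.1) gives $\|u-u^*\|\le2KD$. Hence $\|F(u)\|\le\mu D+\mu(2K+1)D\le\epsilon MD$. □

Condition (1.4) implies (2.3) with $\cos\phi=\rho M$. The corollary covers a larger class than (1.4), though it does not improve the known rates within that class.

### 2.2 Acceleration

When $\chi$ is near one, the Jacobian of an implicit Euler step is close to a symmetric matrix, however large $\kappa$ is. We can therefore space the shifts widely and use momentum on each level. In this section the norm is Euclidean.

Let $\beta\ge1$ be an integer, and put $b=2^\beta$ and $\tau=1/(2b)$. Define the shifts by $\lambda_j+\mu=\mu b^{2j}$, and let $n$ again be the first index with $\lambda_n\ge4M$.

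**Algorithm 2** fastcycle$(j,G,u)$

> **if** $j=n$ **then return** $u-G(u)/\lambda_n$
>
> $x=u$; $z=u$
>
> **repeat** $54b\beta$ **times**
>
> > $v=(x+\tau z)/(1+\tau)$; $w=u$
> >
> > **repeat** $9\beta$ **times:** $w\leftarrow$ fastcycle$(j+1,G_v,w)$
> >
> > $g=v-w$; $x\leftarrow v-g/2$; $z\leftarrow(1-\tau)z+\tau v-bg$
>
> **return** $w$

Every inner solve starts from the input $u$. This keeps the number of inner calls independent of $\kappa$.

The analysis uses an approximate potential.

**Lemma 2.6.** *Let $\Phi$ be Lipschitz with $\Phi(0)=0$, and let $0\le\eta\le\tau^2$. Suppose that $\Phi'$ is almost everywhere within $\eta$ of a symmetric matrix with eigenvalues in $[b^{-2},1]$. Define $f(x)=\int_0^1\langle\Phi(tx),x\rangle\,dt$. Then $\tau^2\|x\|^2\le f(x)\le\frac34\|x\|^2$, and for all $x,v,g$,*

$$\tau^2\|x-v\|^2-\xi\le f(x)-f(v)-\langle g,x-v\rangle\le\|x-v\|^2+\xi, \tag{2.4}$$

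*where $\xi=2b^2\big(\eta\|v\|+\|g-\Phi(v)\|\big)^2$.*

*Proof.* The symmetric part of $\Phi'$ lies between $(b^{-2}-\eta)I$ and $(1+\eta)I$, and the skew part has norm at most $\eta$. Put $d=x-v$.

If $\Phi$ is smooth, Stokes' theorem on the triangle with vertices $0,v,x$ gives

$$\Big|f(x)-f(v)-\int_0^1\langle\Phi(v+td),d\rangle\,dt\Big|\le\eta\|v\|\|d\|.$$

The bounds on the symmetric part give

$$\frac3{8b^2}\|d\|^2\le\int_0^1\langle\Phi(v+td)-\Phi(v),d\rangle\,dt\le\frac{1+\eta}2\|d\|^2 .$$

The bounds on the two parts survive mollification, so both inequalities hold for Lipschitz $\Phi$.

Taking $v=0$ gives the bounds on $f$. To get (2.4), use $h\|d\|\le\|d\|^2/(8b^2)+2b^2h^2$ with $h=\eta\|v\|+\|g-\Phi(v)\|$. □

**Theorem 2.7.** *Let Assumption 2.1 hold with $\chi\le1+1/(12b^3)$. For every $u$, the call fastcycle$(0,F,u)$ returns $u_+$ with $\|F(u_+)\|\le\|F(u)\|/4$. The number of evaluations is at most*

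$$486\,b\beta^2\,(1+4M/\mu)^{s},\qquad s=\frac12+\frac{\log_2(486\beta^2)}{2\beta}.$$

*Proof.* The cost is $(486b\beta^2)^n$, and $b^{2(n-1)}<1+4M/\mu$. This gives the count.

We prove the reduction by downward induction on the level, starting from (2.2). Let $j<n$ and write

$$\eta=\chi-1,\qquad \nu=\lambda_j+\mu,\qquad \delta=\delta_j=\frac1{(b^2-1)\nu},\qquad r=\|G(u)\|,\qquad D=\frac{2r}\nu .$$

Translate so that the root of $G$ is $0$. Then $\|u\|\le D$ by (2.1), and $D/(2b^2)\le\delta r\le D$.

Let $J(v)$ be the root of $G_v$, and put $\Phi(v)=v-J(v)$. By Lemma 2.3, $J$ is a bi-Lipschitz bijection. So for almost every $v$,

$$\Phi'(v)=(F'+\lambda_jI)(F'+\lambda_{j+1}I)^{-1}=V\Delta V^{-1},$$

where $F'$ is evaluated at $J(v)$ and $\Delta$ is diagonal with entries in $[b^{-2},1]$.

Scale $V$ so that its polar decomposition $V=PU$ has $I\le P\le\chi I$, and put $S=U\Delta U^T$. Then $\Phi'-S=(PS-SP)P^{-1}$. Subtracting $\frac{1+\chi}2I$ from $P$ and $\frac12I$ from $S$ leaves the commutator unchanged and shows that $\|\Phi'-S\|\le\eta$. Thus Lemma 2.6 applies.

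Define

$$E=f(x)+\tau^2\|z\|^2,\qquad e=\frac D{512b^5}.$$

Initially $E\le D^2$. Consider a pass through the loop that starts with $E\le D^2$. Since $v$ is a convex combination of $x$ and $z$,

$$\|v\|\le2b\sqrt E\le2bD. \tag{2.5}$$

Hence $\delta\|G_v(u)\|\le\delta r+\|u\|+\|v\|\le3bD$. The inner calls reduce this residual by the factor $4^{9\beta}=b^{18}$. Using (2.1), we obtain

$$\delta\|G_v(w)\|\le e/2,\qquad \|g-\Phi(v)\|=\|w-J(v)\|\le e. \tag{2.6}$$

Let $x_+,z_+,E_+$ be the updated values. The upper bound in (2.4) gives

$$f(x_+)\le f(v)-\|g\|^2/4+\xi .$$

Convexity of the squared norm and the relation $\tau(z-v)=v-x$ give

$$\tau^2\|z_+\|^2\le(1-\tau)\tau^2\|z\|^2+\tau^3\|v\|^2-\langle g,\tau v+(1-\tau)(v-x)\rangle+\|g\|^2/4 .$$

We add these and apply the lower bound in (2.4) at $x$ and at $0$:

$$\begin{aligned}E_+&\le(1-\tau)\big[f(v)+\langle g,x-v\rangle+\tau^2\|z\|^2\big]+\tau\big[f(v)-\langle g,v\rangle+\tau^2\|v\|^2\big]+\xi\\&\le(1-\tau)E+2\xi .\end{aligned}$$

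By (2.5) and (2.6), $2\xi\le32b^4\eta^2E+8b^2e^2$. The hypothesis on $\chi$ gives $32b^4\eta^2\le1/(4b)$, so

$$E_+\le\Big(1-\frac1{4b}\Big)E+8b^2e^2 .$$

Because $32b^3e^2\le D^2$, the bound $E\le D^2$ persists.

At least $53b\beta$ passes precede the last one. At the start of the last pass, therefore,

$$E\le b^{-19}D^2+32b^3e^2\le\frac{D^2}{4096b^6},$$

and $\|v\|\le D/(32b^2)$ by (2.5). The returned point satisfies $\delta G(w)=\delta G_v(w)+g$, and $\|\Phi(v)\|\le2\|v\|$. Hence

$$\delta\|G(w)\|\le2\|v\|+2e\le\frac D{8b^2}\le\frac{\delta r}4,$$

which completes the induction. □

### 2.3 Bound Constraints

Let $\mathcal P$ be the projection onto a box. As in [13], the minimizer of a strongly convex function $f$ over the box is the root of

$$F(u)=u-\mathcal P(u-\nabla f(u)). \tag{2.7}$$

The convergence result in [13] requires every active constraint to be binding, so that $F$ is differentiable near $u^*$. Our hypotheses are needed only almost everywhere, so degenerate solutions are allowed.

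**Theorem 2.8.** *Let $\nabla f$ be Lipschitz, with $\mu I\le\nabla^2f\le LI$ almost everywhere and $0<\mu\le1$. Then (2.7) satisfies Assumption 2.2 in the Euclidean norm with $K=M=1+L$.*

*Proof.* Each $F_i$ is the median of $\partial f/\partial u_i$ and two translates of $u_i$. So, almost everywhere, each row of $F'$ is the corresponding row of $I$ or of $\nabla^2f$. After a permutation of the variables,

$$F'=\begin{pmatrix}I&0\\C&H\end{pmatrix},$$

with $H\ge\mu I$ symmetric and $\|C\|\le L$. The block diagonal part of $(\lambda I+F')^{-1}$ has norm at most $1/(\lambda+\mu)$. The remaining block is $-(\lambda I+H)^{-1}C/(\lambda+1)$, of norm at most $L/(\lambda+\mu)$. The description of the rows also gives $\|F'\|\le1+L$. □

This illustrates the scope of Theorem 2.4. Methods with direct access to $\nabla f$ solve this particular problem faster.

### 2.4 Step Size Control

The steps $\delta_j$ depend on $\mu$, $M$ and $K$ or $\chi$. Since the promised reduction of the residual can be checked, none of these has to be known.

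Compute one difference quotient $\ell=\|F(u_0+v)-F(u_0)\|/\|v\|$. By Lemma 2.3, $\mu/K\le\ell\le M$. For integers $i,j,k\ge1$, form two candidate cycles from the guesses $\mu'=2^{-i}\ell$ and $M'=2^j\ell$: Algorithm 1 with $K'=k$, and Algorithm 2 with $\beta=k$. The cost of each candidate is known in advance, and we list the candidates in order of increasing cost.

Run the current candidate. If the residual falls by a factor of four, accept the result and keep the candidate. Otherwise discard the result and move to the next candidate.

**Theorem 2.9.** *Let $W$ be the cost of any candidate whose parameters satisfy the hypotheses of Theorem 2.4 or Theorem 2.7. The procedure reduces the residual by a factor $\epsilon$ with $O\big(W(\log^3W+\log(1/\epsilon))\big)$ evaluations.*

*Proof.* That candidate is never rejected, so no cycle that is run costs more than $W$. In both algorithms the condition $\lambda_n\ge4M'$ forces the cost to be at least $2^{\max(i,j,k)/2}$. Hence there are at most $16\log_2^3W$ rejections. At most $\lceil\log_4(1/\epsilon)\rceil$ cycles are accepted. □

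There are valid guesses with $M'/\mu'\le4KM/\mu$ and $K'=\lceil K\rceil$. So one method, given only $F$ and $u_0$, attains the exponent $3.5\lceil K\rceil$ under Assumption 2.2, and the exponent of Theorem 2.7 whenever that theorem applies.

## 3 Worst-Case Examples

An explicit method sees only finitely many values of $F$. We will show that a map satisfying (1.3) can agree, on any finite set, with a linear map whose eigenvalues are far from real.

The norm is Euclidean throughout this section. For $z\in C$, let $R(z)$ be the real $2\times2$ matrix of multiplication by $z$. For $0<\theta<\pi$ put

$$s_\theta=\frac\pi{2(\pi-\theta)} .$$

### 3.1 Reduction to Linear Problems

**Lemma 3.1.** *Let $\mu,T>0$. Every real polynomial $q$ of degree at most $k$ with $q(0)=1$ satisfies*

$$\max_{0\le t\le T}|q(\mu+te^{i\theta})|\ge\exp\big(-3k(\mu/T)^{s_\theta}\big).$$

*Proof.* Write $s=s_\theta$, and let $p$ be $q$ divided by the maximum. Bernstein's bound on the growth of a polynomial outside an interval gives $|p(\mu+te^{\pm i\theta})|\le(4t/T)^k$ for $t\ge T$.

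The map $\zeta\mapsto\mu-\zeta^{1/s}$ takes the imaginary axis to these two rays and takes $\mu^s$ to $0$. The function $\log|p(\mu-\zeta^{1/s})|$ is subharmonic in the right half-plane and grows at most logarithmically. It is therefore bounded by its Poisson integral, so

$$\log|p(0)|\le\frac{2\mu^s}\pi\int_{T^s}^\infty k\log\Big(\frac{4y^{1/s}}T\Big)\frac{dy}{y^2}=\frac{2k}\pi\Big(\log4+\frac1s\Big)\Big(\frac\mu T\Big)^s .$$

Since $1/s<2$, the result follows. □

We say that a family $\mathcal G$ of Lipschitz maps of $R^m$ *imitates the angle $\theta$* if there is an $m\times m$ matrix $B$ with two properties:

1. $B$ maps the plane of the first two coordinates to itself and acts there as $R(e^{i\theta})$.
2. For every finite set $S\subset R^m$, some $g\in\mathcal G$ satisfies $g(x)=Bx$ on $S$.

In the next theorem the output of a method counts as one of its points.

**Theorem 3.2.** *Let $\mathcal G$ imitate $\theta$, and let $k\le(T/\mu)^{s_\theta}/6$. There is $N$ such that, for every explicit method started at $u_0=0\in R^N$, there is a map $F$ for which the next $k$ points satisfy*

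$$\|F(u_j)\|>\|F(u_0)\|/2,\qquad 1\le j\le k .$$

*In suitable orthonormal coordinates, $F$ is a constant plus a direct sum of maps $\mu I+tg$ with $0<t\le T$ and $g\in\mathcal G$.*

*Proof.* By Lemma 3.1 and compactness, there are finitely many $t_i\in(0,T]$ such that

$$\max_i|q(\mu+t_ie^{i\theta})|\ge0.9\,e^{-1/2}>0.54$$

for all real $q$ of degree at most $k$ with $q(0)=1$. The minimax theorem gives weights $\omega_i\ge0$ of sum one such that $\sum_i\omega_i|q(\mu+t_ie^{i\theta})|^2\ge0.54^2$ for all those $q$. Put

$$A_0=\bigoplus_i(\mu I+t_iB),\qquad c=\bigoplus_i\sqrt{\omega_i}\,e_1 .$$

Then $\|c\|=1$ and $\|q(A_0)c\|\ge0.54$.

Let $A$ be the direct sum of $k+1$ copies of $A_0$, numbered from $0$, and let $N$ be its size. Let $c_j$ be $c$ placed in copy $j$. We construct an isometry $Q$ while the method runs. Define it arbitrarily on $W_0=\operatorname{span}\{c_0\}$, and report $F(u_0)=-Qc_0$.

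Suppose $Q$ is defined on a subspace $W_{j-1}$ supported in copies $0,\dots,j-1$. Write the next point as $u_j=Qw+\alpha d$, where $w\in W_{j-1}$ and $d$ is a unit vector orthogonal to $QW_{j-1}$. Set

$$Qc_j=d,\qquad x_j=w+\alpha c_j,\qquad W_j=W_{j-1}+\operatorname{span}\{c_j,Ax_j\}.$$

Extend $Q$ isometrically to $W_j$, and report $F(u_j)=Q(Ax_j-c_0)$.

By induction, the components in copy $0$ of vectors in $W_j$ lie in $\operatorname{span}\{c,\dots,A_0^jc\}$. The component of $Ax_j-c_0$ in copy $0$ is therefore $-q(A_0)c$, with $q(0)=1$ and $\deg q\le j$. So every reported value has norm at least $0.54$.

Finally, extend $Q$ to an orthogonal matrix. Choose $g\in\mathcal G$ that agrees with $B$ at $0$ and at every block component of $x_1,\dots,x_k$. Replace $B$ by $g$ in each block of $A$ to obtain a map $\tilde A$. Then $F(u)=Q(\tilde A(Q^Tu)-c_0)$ takes all the reported values. □

As a first application, let $\mathcal G$ consist of the linear map $R(e^{i\theta})$, with $\theta=\pi-\arcsin(1/K)$, and let $T=M-\mu>0$. Since $|\lambda+\mu+te^{i\theta}|\ge(\lambda+\mu)/K$, the resulting $F$ satisfies Assumption 2.2. The best exponent of $M/\mu$ under that assumption is thus at least

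$$\frac\pi{2\arcsin(1/K)}\ge K .$$

So the exponent in Theorem 2.4 is optimal to within the factor $3.5$.

We now turn to real eigenvalues. Let $\mathcal K_\chi$ be the set of real square matrices, of any size, of the form $V\Lambda V^{-1}$ with $\Lambda$ positive diagonal and $\operatorname{cond}V<\chi$. This set is closed under direct sums, because each $V$ can be scaled to have smallest singular value one.

Call $\theta$ *$\chi$-attainable* if it is imitated by a family whose Jacobians lie almost everywhere in one bounded subset of $\mathcal K_\chi$. If $\bar\lambda$ bounds the eigenvalues in that subset, the choice $T=(L-\mu)/\bar\lambda$ makes the map in Theorem 3.2 satisfy Assumption 2.1. Hence

$$s(\chi)\ge s_\theta\quad\text{whenever $\theta$ is $\chi$-attainable.} \tag{3.1}$$

### 3.2 Smooth Examples

For a monic polynomial $q$, let $C(q)$ be the companion matrix that carries the coefficients in its last column. It depends affinely on $q$.

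**Lemma 3.3.** *Every $\theta\in(0,\pi)$ is $\chi$-attainable by $C^\infty$ maps, for some $\chi$ depending only on $\theta$.*

*Proof.* Choose $m$ with $m(\pi-\theta)>2\pi$, and put $q_\sigma(x)=\prod_{l=1}^m(x-l\sigma)$ for $\sigma>0$. As $\sigma$ goes from $0$ to $\infty$, the argument of $q_\sigma(e^{i\theta})$ goes from $m\theta$ to $m\pi$. So $0$ is interior to the convex hull of this curve.

Consider the averages $\int_0^1q_{\sigma(t)}(e^{i\theta})\,dt$, where $\sigma$ is smooth, positive, and equal to $1$ near both endpoints. They form a convex set, by concatenation, and its closure contains the curve. Hence some such $\sigma$ has average zero. The matrix

$$B=\int_0^1C(q_{\sigma(t)})\,dt$$

then has the eigenvalue $e^{i\theta}$. Moreover $C(q_{\sigma(t)})=B+a(t)e_m^T$, where $\int_0^1a=0$.

Given a finite set $S$, choose increasing nodes $\xi_l\to\pm\infty$ that include the last coordinates of all points of $S$. Define $\gamma$ by $\gamma(\xi_0)=0$ and

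$$\gamma'(\xi)=a\Big(\frac{\xi-\xi_l}{\xi_{l+1}-\xi_l}\Big),\qquad \xi_l\le\xi\le\xi_{l+1}.$$

Then $\gamma$ is smooth and vanishes at every node. So $g(x)=Bx+\gamma(x_m)$ agrees with $B$ on $S$.

Every Jacobian of $g$ is one of the matrices $C(q_{\sigma(t)})$. These form a compact set and have simple positive eigenvalues, so they are diagonalizable with a common bound on the condition number. A fixed change of basis puts the invariant plane of $B$ in the required form. □

With equally spaced nodes $\gamma$ is bounded. If $\theta>\pi/2$, the equation $u'=-g(u)$ is then a bounded perturbation of an unstable linear system and has unbounded trajectories. This is an instance of the known failure of the Markus–Yamabe conjecture [5]. Algorithm 1 converges for these maps nonetheless.

### 3.3 Dependence on the Condition Number

For quantitative bounds we let $g$ oscillate in several directions. A *rank-one segment* is a line segment of matrices whose endpoints differ by a matrix of rank one. Let $\mathcal H_\chi$ be the smallest set that contains $\mathcal K_\chi$ and contains a rank-one segment whenever it contains the endpoints.

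The next lemma adapts a standard construction [10, 17].

**Lemma 3.4.** *For each $m\times m$ matrix $B\in\mathcal H_\chi$ there is a bounded set $U_0\subset\mathcal K_\chi$ with the following property. For every finite $S\subset R^m$, some Lipschitz map $g$ agrees with $B$ on $S$ and has $g'\in U_0$ almost everywhere.*

*Proof.* The $m\times m$ matrices in $\mathcal K_\chi$ with simple eigenvalues form an open set $U$. Any $V\operatorname{diag}(d_i)V^{-1}\in\mathcal K_\chi$ is generated by rank-one segments from the matrices $V\operatorname{diag}(d_i\pm t_i)V^{-1}$, and these lie in $U$ for generic small $t_i$. So $B$ is generated from finitely many members of $U$.

Let $U_0\subset U$ be a bounded open set containing those members. Let $U_{i+1}$ be the union of $U_i$ and all rank-one segments with endpoints in $U_i$. These sets are open, they lie in the convex hull of $U_0$, and one of them contains $B$.

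We claim that for $X\in U_i$ and any open $\Omega\subset R^m$ there is a Lipschitz map $\varphi$, vanishing outside $\Omega$, with $X+\varphi'\in U_0$ almost everywhere in $\Omega$. Any such $\varphi$ has Lipschitz constant at most $\operatorname{diam}U_0$. For $i=0$ take $\varphi=0$.

Let $X\in U_{i+1}\setminus U_i$. Then $X+t_\pm av^T\in U_i$ for some vectors $a,v$ and some $t_-<0<t_+$. Choose finitely many vectors $p_l$, each near $t_+v$ or $t_-v$, such that $X+ap_l^T\in U_i$ and $0$ is interior to their convex hull. The function

$$\psi(x)=\max\Big(0,\ \min_l\big(1+\langle p_l,x\rangle\big)\Big)$$

is supported on a compact polytope.

By Vitali's theorem, disjoint scaled translates of this polytope fill $\Omega$ up to a null set. Add the corresponding maps $h\,a\,\psi((x-x_0)/h)$. The sum $\varphi_1$ vanishes outside $\Omega$, and $X+\varphi_1'$ is a constant in $U_i$ on each of countably many disjoint open sets that cover almost all of $\Omega$.

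Apply the induction hypothesis on each of these sets and add the corrections to $\varphi_1$. The sum is Lipschitz, because the corrections have a common Lipschitz constant and are nonzero on disjoint sets. This proves the claim.

Now take $X=B$, $\Omega=R^m\setminus S$ and $g(x)=Bx+\varphi(x)$. □

**Lemma 3.5.** *If $0<\theta<\pi/2$ and*

$$\tan\theta<\frac{\chi^2-1}{2(\chi^2+1)}, \tag{3.2}$$

*then $R(e^{i\theta})\in\mathcal H_\chi$.*

*Proof.* By (3.2) there is $\rho$ with $0<\rho<(\chi-1)/(\chi+1)$ and $t=(\rho+\rho^{-1})\sin\theta<\cos\theta$. The matrices $R(e^{i\theta})\pm te_1e_1^T$ have the eigenvector matrices

$$\begin{pmatrix}1&\pm\rho\\\pm\rho&1\end{pmatrix},$$

whose condition number is $(1+\rho)/(1-\rho)<\chi$. Their eigenvalues are positive because their symmetric parts are positive definite. They differ by a matrix of rank one, and their midpoint is $R(e^{i\theta})$. □

We next increase $\tan(\theta/2)$ by a fixed factor at the cost of a fixed factor in $\chi$.

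**Lemma 3.6.** *There are absolute constants $\Gamma>1$ and $y_0\in(0,1)$ such that, for every integer $n\ge0$, each $\theta\in(0,\pi)$ with $\tan(\theta/2)\le y_0^{-n}/10$ is $2\Gamma^n$-attainable.*

*Proof.* The set $\mathcal H_\chi$ is closed under positive multiples, orthogonal similarity and direct sums. For direct sums, generate one summand at a time. A similarity by $S$ maps $\mathcal H_\chi$ into $\mathcal H_{\chi\operatorname{cond}S}$.

We allow extra variables by defining

$$\mathcal S_\chi=\{X:\ X\oplus D\in\mathcal H_\chi\text{ for some }D\in\mathcal H_\chi\}.$$

This set contains $\mathcal H_\chi$ and has the closure properties just listed. For similarity, scale $S$ so that $S\oplus I$ has the same condition number as $S$. It has two further properties.

1. *It contains a rank-one segment whenever it contains the endpoints.* If $D_+$ and $D_-$ serve for the two endpoints, then $D_+\oplus D_-$ serves for both, and hence for the segment.
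2. *If $X\oplus Y$ and $Y$ belong to $\mathcal S_\chi$, then so does $X$.* If $D_1$ serves for $X\oplus Y$ and $D_2$ serves for $Y$, then $Y\oplus D_2\oplus D_1$ belongs to $\mathcal H_\chi$ and serves for $X$.

Consider the polynomials

$$q_\pm(x)=\big((x\mp1)^2+1\big)\big((x\mp2)^2+1\big),\qquad q_0(x)=\frac{q_+(x)+q_-(x)}2=x^4+15x^2+10 .$$

In the upper half-plane, $q_\pm$ has the roots $\pm1+i$ and $\pm2+i$. The roots of $q_0$ there are $iy_0$ and $iy_1$, where

$$y_0^2=\tfrac12(15-\sqrt{185})<1,\qquad y_1^2=\tfrac12(15+\sqrt{185})>1 .$$

Each of the three companion matrices is similar to $R(w)\oplus R(w')$, where $w,w'$ are the roots just listed. Let $\gamma>1$ bound the condition numbers of these three similarities, and put $\Gamma=\gamma^2$.

Write $\chi_n=2\Gamma^n$ and $\tau_n=y_0^{-n}/10$. We prove by induction that

$$R(z)\in\mathcal S_{\chi_n}\quad\text{if }\operatorname{Im}z>0\text{ and }\tan(\tfrac12\arg z)\le\tau_n. \tag{3.3}$$

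By scaling, it suffices to treat $|z|=1$. The case $n=0$ follows from Lemma 3.5.

Assume (3.3), and let $z=e^{i\theta}$ with $\tan(\theta/2)\le\tau_{n+1}$. Put

$$t=y_0\tan(\theta/2)\le\tau_n,\qquad h(x)=\frac{x-t}{x+t}.$$

For $\operatorname{Im}x=y>0$, the argument of $h(x)$ is the angle that $[-t,t]$ subtends at $x$. This angle is at most $2\arctan(t/y)$, with equality on the imaginary axis. Hence $h(iy_0)=z$.

The other five roots have imaginary part at least $1$, so (3.3) applies to their images under $h$. It follows that

$$h(C(q_\pm))\in\mathcal S_{\gamma\chi_n},\qquad R(h(iy_1))\in\mathcal S_{\chi_n}.$$

The matrix $C(q_0)$ is the midpoint of the rank-one segment from $C(q_-)$ to $C(q_+)$. No matrix on this segment has a real eigenvalue, since $q_\pm>0$ on the real line. By the Sherman–Morrison formula, $h(X)=I-2t(X+tI)^{-1}$ maps the segment monotonically onto a rank-one segment.

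The first property now gives $h(C(q_0))\in\mathcal S_{\gamma\chi_n}$, and so

$$R(z)\oplus R(h(iy_1))\in\mathcal S_{\chi_{n+1}} .$$

The second property removes the last summand. This proves (3.3) for $n+1$.

Finally, (3.3) supplies a matrix $B=R(e^{i\theta})\oplus D\in\mathcal H_{\chi_n}$, to which we apply Lemma 3.4. □

The upper and lower bounds together give the main result.

**Theorem 3.7.** *There are absolute constants $a,c,C>0$ for which the following statements hold.*

1. *For all $\chi>1$, we have $s(\chi)>1/2$ and*
$$c\chi^a\le s(\chi)\le3.5\chi .$$
2. *For all sufficiently small $\eta>0$,*
$$\frac12+c\eta\le s(1+\eta)\le\frac12+C\,\frac{\log\log(1/\eta)}{\log(1/\eta)} .$$
3. *If the definition of $s(\chi)$ is restricted to $C^\infty$ maps that satisfy (1.3) at every point, the resulting exponent still tends to infinity with $\chi$.*

*Proof.* Theorem 2.4 with $K=\chi$ and $M=\chi L$ gives the upper bound in the first statement. Theorem 2.7 with $\beta=\lfloor\frac13\log_2(1/(12\eta))\rfloor$ gives the upper bound in the second.

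By Lemmas 3.4 and 3.5, every acute angle satisfying (3.2) is $\chi$-attainable. Since $s_\theta\ge\frac12+\frac\theta{2\pi}$, (3.1) gives $s(\chi)>1/2$ and the lower bound in the second statement.

For $\chi\ge2$, apply Lemma 3.6 with $n=\lfloor\log(\chi/2)/\log\Gamma\rfloor$ and $\tan(\theta/2)=\tau_n$. Then $\pi-\theta\le2/\tau_n$, so

$$s(\chi)\ge\pi\tau_n/4\ge c\chi^a,\qquad a=\frac{\log(1/y_0)}{\log\Gamma}.$$

Decreasing $c$ covers $1<\chi<2$.

The third statement follows from Lemma 3.3 and Theorem 3.2, since $s_\theta\to\infty$ as $\theta\to\pi$. □

## 4 Conclusions

Positive real eigenvalues, with a uniform bound $\chi$ on the conditioning of the eigenvectors, allow an explicit method to converge from any initial iterate. The cost is polynomial in $\kappa$ and independent of the dimension, and the method needs no knowledge of the spectrum. When $\chi$ is close to one the exponent is close to that of Chebyshev iteration. For large $\chi$, the best exponent over Lipschitz maps grows like a power of $\chi$.

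These are worst-case results, and we report no computations. The constants in Algorithm 2 are far too large for practice. The lower bounds concern deterministic methods in high dimension, and the smooth examples have no uniform bound on their second derivatives. We have not determined the exact value of $s(\chi)$, or whether the power law holds for smooth maps.

## References

[1] A. Alacaoglu, D. Kim and S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, in *Proceedings of ICML*, 2024.

[2] O. Axelsson and P.S. Vassilevski, Algebraic multilevel preconditioning methods I, *Numer. Math.* 56 (1989) 157–177.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes, in *Proceedings of AISTATS*, 2020.

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

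[5] A. Cima, A. van den Essen, A. Gasull, E. Hubbers and F. Mañosas, A polynomial counterexample to the Markus–Yamabe conjecture, *Adv. Math.* 131 (1997) 453–457.

[6] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[7] O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Math. Program.* 146 (2014) 37–75.

[8] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698, 2025.

[9] Yu.L. Gaponenko, The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator, *USSR Comput. Math. Math. Phys.* 26 (1986).

[10] M. Gromov, *Partial Differential Relations*, Springer, Berlin, 1986.

[11] T. Han and Y. Han, Solving large scale nonlinear equations by a new ODE numerical integration method, *Applied Mathematics* 1 (2010) 222–229.

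[12] C.T. Kelley and D.E. Keyes, Convergence analysis of pseudo-transient continuation, *SIAM J. Numer. Anal.* 35 (1998) 508–523.

[13] C.T. Kelley and L.-Z. Liao, Explicit pseudo-transient continuation, *Pacific Journal of Optimization* 9 (2013) 77–91.

[14] L.V. Kovalev and J. Onninen, On invertibility of Sobolev mappings, *J. Reine Angew. Math.* 656 (2011) 1–16.

[15] J. Lee, E.K. Ryu and C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105, 2026.

[16] H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, in *Advances in Neural Information Processing Systems* 28, 2015.

[17] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, *Ann. of Math.* 157 (2003) 715–742.

[18] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[19] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

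[20] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964) 1–17.
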